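# Blind Nonparametric Identification of Gaussian Wiener Systems by Hermite Series

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A Wiener system is driven by a white Gaussian signal which is not observed. Its linear part is a stable state space system with a nonsingular state matrix, disturbed by white Gaussian noise. Its memoryless part is any nonconstant, possibly random, mapping. The poles satisfy an explicit nonresonance condition, which holds for almost every system of order two or higher. It is shown that the four-dimensional distributions of the output determine both the memoryless part and the correlation function of its input, up to three elementary transformations. In particular, every nonaffine Borel characteristic is identifiable up to a reflection and an offset, together with the unknown law of an independent white additive output noise. No invertibility, smoothness, or moment assumption is made. A corresponding result is proved within the class of noisy first-order systems. A consistent algorithm is given for nonresonant noisy systems whose linear part lies in a known compact set. An example shows that identifiability of a random memoryless part can fail when the memory is finite.**

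## I. Introduction

Greblicki [6] recovers the nonlinearity of a Wiener system with a white Gaussian input by regressing the input on the output. His orthogonal series algorithms need three things: a record of the input, a smooth invertible characteristic, and an output measured without error. In applications the characteristic may saturate, fold, or quantize, and the output is usually noisy. When the excitation is natural, as in many biological systems, there is no input record either.

We ask whether all three requirements can be dropped at once. The starting point is the form of the algorithms in [6]. Let $V_n$ be the input of the nonlinearity and $Y_n$ the output. Up to a constant factor, the coefficients estimated there are $E\{H_d(V_n)\varphi(Y_n)\}$ for $d=0,1$, where $H_d$ is a Hermite polynomial. We show that, for almost every linear subsystem of order at least two, the output alone determines these coefficients for every $d$, up to a factor $\kappa^d$. The information comes from the geometric tail of the correlation function, which in [6] serves only to bound a variance.

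Earlier results retain a part of the three requirements or assume a parametric form. Internal and output noises are treated together by Hagenblad *et al.* [8] and by Song and Chen [15], with the input observed. Blind inversion of Wiener systems with an invertible characteristic is studied by Taleb *et al.* [16]. Parametric blind likelihood methods are due to Vanbeylen *et al.* [17] and Wills *et al.* [18]. Grünbaum [7] and Cambanis and Masry [2] recover the covariance of a Gaussian process from a noiseless distortion of it, for particular classes of nonlinearities.

Related theorems are known for latent variable models. They assume a finite state space, Gassiat *et al.* [4], an injective observation operator, Hu and Schennach [11], or an injective nonlinearity, Hälvä *et al.* [9]. Gassiat *et al.* [5] separate a dependent signal from additive noise of unknown law under tail conditions. None of these results determines, for example, an unknown Borel set $B$ from a noisy record of the single bit $I_B(V_n)$.

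Theorem 1, our main result, admits any nonconstant memoryless element, provided that the poles are nonresonant. Its proof combines two facts. First, the six correlations among four distant samples satisfy no analytic relation. Second, Price's theorem [14] gives differential equations for a fourth-order moment which no nonlinear distortion of the individual correlations can preserve. Theorem 2 covers noisy first-order systems by another method. Theorem 3 treats additive output noise, Theorem 4 gives an algorithm, and Theorem 5 shows that infinite memory matters.

## II. The Identification Problem

The linear subsystem is that of [6]:

$$X_{n+1}=AX_n+bU_n,\qquad W_n=c^TX_n,\qquad V_n=W_n+Z_n. \tag{2.1}$$

Here $\{U_n\}$ and $\{Z_n\}$ are independent white zero-mean Gaussian sequences with variances $1$ and $\sigma_Z^2\ge0$. All signals are stationary. The parameters and the order are unknown. Except in Section VII,

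$$\text{every eigenvalue }\lambda\text{ of }A\text{ satisfies }0<|\lambda|<1. \tag{2.2}$$

A gain can be moved between the subsystems, so we normalize $\operatorname{var}V_n=1$. The correlation function of $\{V_n\}$ has the form

$$r(k)=\sum_\lambda P_\lambda(k)\lambda^k,\qquad k\ge1, \tag{2.3}$$

with nonzero polynomials $P_\lambda$. The numbers $\lambda$ occurring in (2.3) are called *poles*. A pole is *multiple* if $P_\lambda$ is not constant. Since the input is Gaussian and unobserved, nothing beyond $r$ can be learned about (2.1).

The memoryless subsystem is a *channel*, i.e., a Markov kernel $Q$. Given $\{V_n\}$, the real outputs $Y_n$ are independent and $Y_n$ has the law $Q(\cdot|V_n)$. The leading example is

$$Y_n=m(V_n)+\xi_n, \tag{2.4}$$

where $m$ is a Borel function and $\{\xi_n\}$ is an i.i.d. sequence, possibly zero, independent of $\{V_n\}$. Equalities between functions of $v$ are understood almost everywhere. A channel is *constant* if $Q(\cdot|v)$ does not depend on $v$, and *even* if $Q(\cdot|v)=Q(\cdot|-v)$.

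Let $H_d(v)=(-1)^de^{v^2/2}(d/dv)^de^{-v^2/2}$. For a bounded Borel function $\varphi$, put

$$f(v)=\int\varphi(y)Q(dy|v),\qquad a_d=a_d(\varphi)=E\{H_d(V_n)\varphi(Y_n)\}.$$

Then $f=\sum_da_dH_d/d!$ in the Gaussian $L_2$ space, so the numbers $a_d(\varphi)$ determine $Q$.

Quantities belonging to a second system, of any order, carry a tilde. We call two systems *equivalent* if there are a real $\kappa\ne0$ and $\epsilon=\pm1$ such that

$$\tilde a_d(\varphi)=\kappa^da_d(\varphi)\quad\text{for all }d\text{ and }\varphi, \tag{2.5}$$

$$\kappa^2\tilde r(k)=\epsilon^kr(k)\quad\text{for all }k\ge1, \tag{2.6}$$

and $\epsilon=1$ unless $Q$ is even.

The relation is symmetric, so suppose that $|\kappa|\le1$. Then (2.5) means

$$\tilde Q(\cdot|v)=E\,Q\big(\cdot\,|\,\kappa v+(1-\kappa^2)^{1/2}Z'\big),$$

with $Z'$ standard normal. Equivalence thus allows three operations: moving white Gaussian noise between the subsystems, reflecting $V_n$, and, for an even channel, replacing $V_n$ by $(-1)^nV_n$. Equivalent systems have the same output law. Indeed, with independent copies $Z'_n$ of $Z'$, the process $\epsilon^n[\kappa\tilde V_n+(1-\kappa^2)^{1/2}Z_n']$ has the correlation function $r$.

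Two numbers $\alpha,\beta$ are *independent* if $\alpha^i\beta^j=1$, with integers $i,j$, implies $i=j=0$. The system is *nonresonant* if

1. no quotient of two distinct poles is a root of unity, and
2. there are two independent poles, or there is a multiple pole.

Examples are the poles $1/2$ and $1/3$, one double pole, or a complex pair whose argument is an irrational multiple of $\pi$.

For each order $p\ge2$, Lebesgue almost every stable triple $(A,b,c)$ gives, after normalization, a nonresonant system satisfying (2.2). Indeed, the eigenvalues of almost every $A$ are nonzero and pairwise independent. All of them are poles if $\det[E\{W_0W_{i+j-1}\}]_{i,j=1}^p\ne0$. This determinant is a rational function of $(A,b,c)$. It is nonzero when $A$ is diagonal with distinct entries in $(0,1)$ and $b=c=(1,\dots,1)^T$.

## III. Nonresonant Systems

*Theorem 1:* Consider two systems satisfying (2.1) and (2.2). Let the first be nonresonant and have a nonconstant channel. Then their outputs have the same four-dimensional distributions if and only if the systems are equivalent.

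The second system need not be nonresonant. Lemmas used in the proof are given in two appendixes.

Take times $t_1<t_2<t_3<t_4$ with gaps $k_g=t_{g+1}-t_g$. Let $\mathbf r(k)$ be the vector of the six correlations $r(t_j-t_i)$, $i<j$. Let $F(x)$ be the expectation of $\prod_{i=1}^4f(V'_i)$ for jointly normal standard variables $V'_i$ with correlations $x=(x_{ij})_{i<j}$. Equality of the output distributions gives

$$F(\mathbf r(k))=\tilde F(\tilde{\mathbf r}(k)). \tag{3.1}$$

Comparing covariances and using Mehler's formula, we also get, for $k\geq1$,

$$\Phi(r(k))=\tilde\Phi(\tilde r(k)),\qquad\text{where }\Phi(x)=\sum_{d\ge1}\frac{a_d^2}{d!}x^d. \tag{3.2}$$

Let $N$ be the even integer defined in Appendix B. Lemma B2 states that a function analytic near $0\in\mathbb C^6$ is zero if it vanishes at $\mathbf r(k)$ for all large gaps with prescribed residues modulo $N$. In particular, $r(k)\ne0$ infinitely often in each residue class.

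*Proof of Theorem 1:* Sufficiency was shown in Section II. We prove necessity in five steps.

*Step 1: $\Phi$ and $\tilde\Phi$ vanish to the same order.* Fix a real $\varphi$ for which $f$ is not constant. Then $\Phi(r(k))\ne0$ for some large $k$, so $\tilde f$ is not constant either. Write $\Phi=p^j$ and $\tilde\Phi=\tilde p^{\,l}$ near zero, where $j,l\ge1$ and $p,\tilde p$ are real analytic with simple zeros at the origin.

Every small solution of $\Phi(x)=\tilde\Phi(y)$ can be written as

$$x=u(t)=p^{-1}(t^l),\qquad y=v_\zeta(t)=\tilde p^{-1}(\zeta t^j),\qquad\zeta^l=1.$$

Let $e$ run over the six pairs of indices, and form

$$\prod_{(\zeta_e)}\Big[F\big((u(t_e))_e\big)-\tilde F\big((v_{\zeta_e}(t_e))_e\big)\Big],$$

the product being over all $l^6$ choices of roots of unity. Multiplying one $t_e$ by an $l$th root of unity permutes the factors. The product is therefore an analytic function of the $t_e^l$, and hence of the $x_e=u(t_e)$.

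By (3.1) and (3.2), this function vanishes at $\mathbf r(k)$ for all large gaps. By Lemma B2 it vanishes identically, and so does one of the factors. Lemma A2 shows that some $v_\zeta$ is a nonzero multiple of $u$. Thus $j=l$.

*Step 2: the correlation functions.* Since $r$ and $\tilde r$ are real, for each large $k$ we now have $\tilde r(k)=\psi_+(r(k))$ or $\tilde r(k)=\psi_-(r(k))$, where $\psi_\pm=\tilde p^{-1}\circ(\pm p)$. Apply Lemma B1 to $(y-\psi_+(x))(y-\psi_-(x))$. It follows that on each residue class $\nu$ one of the two alternatives holds for all large $k$. Denote the corresponding function by $\psi_\nu$.

Prescribe any residues $\nu_1,\nu_2,\nu_3$ for the gaps, and let $\nu_e$ be the resulting residue of the lag of the pair $e$. By (3.1) and Lemma B2,

$$F(x)=\tilde F\big((\psi_{\nu_e}(x_e))_e\big)$$

identically. Lemma A2 gives $\psi_\nu(x)=c_\nu x$ with real $c_\nu\neq0$, and

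$$c_{\nu_1}c_{\nu_3}=c_{\nu_1+\nu_2}c_{\nu_2+\nu_3}.$$

Taking $\nu_1=\nu_3=0$, we find $c_\nu=\pm c_0$. Taking only $\nu_3=0$, we then see that $c_\nu/c_0$ is multiplicative in $\nu$. Hence $c_\nu=c_0\epsilon^\nu$ with $\epsilon=\pm1$.

Choose $\kappa$, real or purely imaginary, with $\kappa^2=1/c_0$. Then (2.6) holds for large $k$. Both sides are of the form (2.3) with nonzero bases, so it holds for all $k\ge1$.

*Step 3: the Hermite coefficients.* Now let $\varphi$ be any real bounded Borel function. Adding a constant to it, we may assume $a_0=\tilde a_0=1$. Using gaps divisible by $N$ in (3.1), we obtain $F(x)=\tilde F(c_0x)$ from Lemma B2. Put $b_d=\kappa^{-d}\tilde a_d$. By Lemma A1,

$$a_{d_1}a_{d_2}a_{d_3}a_{d_4}=b_{d_1}b_{d_2}b_{d_3}b_{d_4}$$

whenever $(d_1,\dots,d_4)$ is the degree sequence of a multigraph without loops.

The sequence $(d,d,0,0)$ gives $b_d=\pm a_d$. For even $d$, the sequence $(d,d,d,0)$ then gives $b_d=a_d$. For odd $d\ge d'$, use $(d,d,d,d')$. It is realized by $d'$ edges $14$, by $(d-d')/2$ edges of each of the types $12$ and $13$, and by $(d+d')/2$ edges $23$. It shows that all nonzero odd coefficients have the same sign $b_d/a_d$.

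Hence each $\varphi$ satisfies (2.5) either with $\kappa$ or with $-\kappa$. A real vector space is not a union of two proper subspaces. After changing the sign of $\kappa$ if necessary, (2.5) holds for all $\varphi$.

*Step 4: $\kappa$ is real.* This follows from Lemma A3, after exchanging the two systems if $|\kappa|>1$.

*Step 5: the case $\epsilon=-1$.* By (2.5), $\tilde\Phi(y)=\Phi(\kappa^2y)$. Thus (2.6) and (3.2) give $\Phi(r(k))=\Phi(-r(k))$ for odd $k$. Choose an odd $k$ with $r(k)\ne0$. The coefficients of $\Phi$ are nonnegative, so $a_d=0$ for all odd $d$. This holds for every $\varphi$, and $Q$ is even. ■

## IV. First-Order Systems

If $r(k)=\tau^2\alpha^k$, then $r(k)r(l)=\tau^2r(k+l)$, and the conclusion of Lemma B2 is false. We call a system *noisy first-order* if its correlation function has this form with $0<|\alpha|<1$ and $0<\tau<1$. This is the case for a scalar state with $bc\ne0$ and $\sigma_Z>0$, as in the simulation example of [6].

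*Theorem 2:* Two noisy first-order systems, one of which has a nonconstant channel, have the same output law if and only if they are equivalent.

The proof passes to continuous time, where the question resembles that of distinguishing sceneries seen along a random walk [1].

*Proof:* Only necessity needs proof. Fix a real $\varphi$ and put $g(x)=Ef(\tau x+(1-\tau^2)^{1/2}Z')$. This function is bounded and real analytic, with Hermite coefficients $\tau^da_d$.

Let $S_t$ be the Ornstein–Uhlenbeck process with covariance $e^{-\theta|t|}$, where $\theta=-\log|\alpha|$. For times with positive even gaps $k_1,\dots,k_n$,

$$E\prod_i\varphi(Y_{t_i})=E\prod_ig(S_{t_i})=\langle1,\,gT^{k_1}g\cdots T^{k_n}g\rangle,$$

where $T^kH_d=e^{-\theta kd}H_d$. The last expression is bounded and analytic in each $k_i$ on the right half-plane. By the Blaschke condition, such a function is determined by its values at the positive even integers.

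Therefore $g(S_t)$ and $\tilde g(\tilde S_t)$ have the same mixed moments at distinct real times, and by continuity at all times. Being bounded, these continuous processes have the same law. In particular, if $g$ is constant, then $\tilde g=g$.

Suppose $g$ is not constant. Couple the processes so that $g(S_t)=\tilde g(\tilde S_t)$ for all $t\ge0$. Almost surely $\tilde g'(\tilde S_0)\ne0$. For small $t$ we then have $\tilde S_t=\psi(S_t)$, where $\psi=\tilde g^{-1}\circ g$ is defined through a local inverse. The quadratic variations of the two paths along dyadic partitions are $2\theta t$ and $2\tilde\theta t$, so

$$\tilde\theta t=\theta\int_0^t\psi'(S_s)^2ds$$

for small $t$. Hence $\psi$ is affine with slope $\pm\beta$, where $\beta=(\tilde\theta/\theta)^{1/2}$. By analyticity, $g=\tilde g\circ\psi$ on the whole line.

The map $\psi$ may be random. Fix one realization $\psi_0$, and let $\Gamma$ be the group of isometries of the line preserving $g$. Since $\psi_0^{-1}\circ\psi\in\Gamma$, the variable $\psi_0^{-1}(\tilde S_0)$ lies almost surely in the $\Gamma$-orbit of $S_0$. This variable is normal with mean $x_0=\psi_0^{-1}(0)$ and variance $\beta^{-2}$.

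The translations in $\Gamma$ form either the trivial group or a lattice $L\mathbb Z$. Let $\omega$ range over $\mathbb R$ or $(2\pi/L)\mathbb Z$, respectively. Put $h_\omega(x)=\cos\omega(x-x_1)$ if $\Gamma$ contains the reflection about some $x_1$, and $h_\omega(x)=e^{i\omega x}$ otherwise. These functions are $\Gamma$-invariant and separate orbits. Taking expectations, we get

$$e^{-\omega^2/2\beta^2}h_\omega(x_0)=e^{-\omega^2/2}h_\omega(0).$$

Since $\limsup_{\omega\to\infty}|h_\omega(x)|=1$ for each $x$, we have $\beta=1$. Consequently $x_0=\gamma(0)$ for some $\gamma\in\Gamma$. The isometry $\psi_0\circ\gamma$ fixes zero, and so $\tilde g(x)=g(\pm x)$.

As in Step 3 above, the sign can be chosen independently of $\varphi$. Thus (2.5) holds with $\kappa=\pm\tau/\tilde\tau$. Since $|\tilde\alpha|=|\alpha|$, (2.6) holds too. Step 5 completes the proof. ■

## V. The Characteristic and the Output Noise

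For the model (2.4), noise can be moved between the subsystems only when the characteristic is affine.

*Theorem 3:* Let two systems satisfy (2.1), (2.2), and (2.4), with $m$ not affine. Let the first be nonresonant, or let both be noisy first-order. If their outputs have the same law, then there are a sign $\eta$ and a real $s$ such that

$$\tilde m(v)=m(\eta v)+s,\qquad\tilde\xi_0\text{ has the law of }\xi_0-s.$$

Moreover, either $\tilde r=r$, or $m$ is even and $\tilde r(k)=(-1)^kr(k)$ for all $k$. In the nonresonant case, equality of the four-dimensional distributions suffices.

The noise may have no moments, and its characteristic function may vanish on intervals.

*Proof:* The channel $Q$ is not constant, so the systems are equivalent by Theorem 1 or 2. If $|\kappa|<1$, Lemma A4 shows that $m$ is affine. If $|\kappa|>1$, the same lemma with the systems exchanged gives the same conclusion. Hence $\kappa=\eta=\pm1$.

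Thus $\tilde m(v)+\tilde\xi_0$ and $m(\eta v)+\xi_0$ have the same law for almost every $v$. No probability law is invariant under a nonzero translation, so $\tilde m(v)-m(\eta v)$ is a constant. For the same reason, $Q$ is even only if $m$ is. The assertion on $r$ is (2.6). ■

## VI. The Algorithm

Let $\Theta$ be a known compact set of parameters $\vartheta=(A,b,c,\sigma_Z)$ satisfying (2.2) and $\operatorname{var}V_n=1$. Let $\mathcal Q$ be the set of channels with outputs in $[-\infty,\infty]$. Under weak convergence of the joint law of $(V_0,Y_0)$, it is compact and metrizable.

Put $\varphi_j(y)=\tanh^jy$. For $\mathbf j=(j_1,\dots,j_4)$ with nonnegative integer entries and $0=t_1<t_2<t_3<t_4$, define

$$M_{\vartheta,Q}(\mathbf j,\mathbf t)=E\prod_{i=1}^4\varphi_{j_i}(Y_{t_i}),\qquad M_n(\mathbf j,\mathbf t)=\frac1n\sum_{l=1}^{n-t_4}\prod_{i=1}^4\varphi_{j_i}(Y_{l+t_i}),$$

$$D_n(\vartheta,Q)=\sum_{\mathbf j,\mathbf t}2^{-j_1-\dots-j_4-t_4}\,|M_n(\mathbf j,\mathbf t)-M_{\vartheta,Q}(\mathbf j,\mathbf t)|.$$

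Following the minimum distance principle of Wolfowitz [19], let $(\hat\vartheta_n,\hat Q_n)$ be a measurable minimizer over $\Theta\times\mathcal Q$ of

$$D_n(\vartheta,Q)+n^{-1/4}\|r_\vartheta\|^2,\qquad\|r\|^2=\sum_{k\ge1}r(k)^2.$$

The penalty selects one representative of the equivalence class, up to signs. Denote by $\hat r_n$ and $\hat a_{dn}$ the correlation function and the Hermite coefficients of the fitted system. Put

$$\hat m_n(v)=\tanh^{-1}\int\tanh y\;\hat Q_n(dy|v).$$

*Theorem 4:* Let the true system satisfy (2.4) with $m$ not affine. Let it be nonresonant, with $\sigma_Z>0$ and $\vartheta\in\Theta$. There are random signs $\eta_n$ and $\epsilon_n$, with $\epsilon_n=1$ unless $m$ is even, such that

$$\epsilon_n^k\hat r_n(k)\to r(k),\qquad\eta_n^d\hat a_{dn}(\varphi_j)\to a_d(\varphi_j)\quad\text{in probability}$$

for all $k,d,j$. If, in addition, $\xi_n=0$, then

$$\int|\tanh\hat m_n(\eta_nv)-\tanh m(v)|^2e^{-v^2/2}dv\to0\quad\text{in probability}.$$

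*Proof:* Convergence in $\mathcal Q$ implies weak-star convergence in $L_\infty$ of the functions $\int\varphi_j(y)Q(dy|\cdot)$, and hence of their tensor products. The spectral density of $\{V_n\}$ is positive almost everywhere. Four distinct samples therefore have a density, which depends continuously on $\vartheta$ in $L_1$. Thus the criterion is continuous and has a measurable minimizer.

Let $\delta_n$ be the value of $D_n$ at the true system. The maximal correlation between two jointly Gaussian vectors equals their largest canonical correlation [13]. Two summands of $M_n$ at a distance $l>t_4$ thus have covariance bounded in modulus by

$$\sigma_Z^{-2}\sum_{i,i'}|r(l+t_i-t_{i'})|.$$

Consequently $E(M_n-M)^2\le C(1+t_4)/n$, where $M$ is the true moment, and $E\delta_n=O(n^{-1/2})$.

Let $D$ be $D_n$ with the true moments in place of $M_n$. Comparing the minimizer with the true system, we get

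$$D(\hat\vartheta_n,\hat Q_n)\le2\delta_n+n^{-1/4}\|r\|^2,\qquad\|\hat r_n\|^2\le\|r\|^2+n^{1/4}\delta_n.$$

Every subsequence has a further subsequence on which $n^{1/4}\delta_n\to0$ almost surely. Along it, each limit point of the estimates has the true four-dimensional distributions and satisfies $\|\tilde r\|\le\|r\|$. By Theorem 1, it is equivalent to the true system with $|\kappa|\ge1$. Lemma A4, with the systems exchanged, excludes $|\kappa|>1$. Compactness gives the first assertion.

Along the same subsequences, $\tanh\hat m_n(\eta_n\cdot)$ converges weakly to $\tanh m$ in the Gaussian $L_2$ space if $\xi_n=0$. By Jensen's inequality, its squared norm is at most $\hat a_{0n}(\varphi_2)$, which tends to $\|\tanh m\|^2$. The convergence is therefore strong. ■

## VII. A Finite Memory Example

Dependence alone does not suffice for Theorem 1. In this section the impulse response has two nonzero terms, so (2.2) is not imposed.

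*Theorem 5:* Let $r(1)=\rho\in(0,1/2]$ and $r(k)=0$ for $k\ge2$. There are two inequivalent systems with this correlation function and with nonconstant binary channels whose outputs have the same law.

*Proof:* Let $Y_n=\pm1$ have the conditional mean

$$f(v)=\sum_{j=1}^2C_je^{\omega_j^2/2}\sin\omega_jv,$$

with distinct positive $\omega_1,\omega_2$ and small $C_1,C_2$. Expectations of products of outputs factor over runs of consecutive times. The output law is thus determined by the numbers $E\prod_{i=1}^nf(V_i)$, which vanish for odd $n$.

Introduce the $2\times2$ matrices

$$S=[\sinh\rho\omega_i\omega_j],\qquad K=[\cosh\rho\omega_i\omega_j],\qquad B=[C_iS_{ij}C_j].$$

By the Cauchy–Schwarz inequality applied to the power series, $\det S>0$ and $\det K>0$. Writing the sines as exponentials, we obtain for $n\ge1$

$$E\prod_{i=1}^{2n}f(V_i)=q_n,\qquad\text{where }q_n=\mathbf 1^TK^{-1}(KB)^n\mathbf 1,\quad n\geq 0.$$

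By the Cayley–Hamilton theorem, the output law depends only on $q_0$, $q_1$, $\operatorname{tr}KB$, and $\delta^2$, where $\delta=C_1C_2(\det K\det S)^{1/2}$.

Fix $\omega_1=1$. The function $q_0$ is meromorphic in $\omega_2$. It tends to $1$ as $\omega_2\to0$ and to $1/\cosh\rho$ as $\omega_2\to\infty$. Choose a positive $\omega_2\ne1$ with $\partial q_0/\partial\omega_2\ne0$, a small $C_1>0$, and $C_2=0$.

At this point, $d\delta$ is a nonzero multiple of $dC_2$. On the set $C_2=0$,

$$q_1=C_1^2\sinh\rho\omega_1^2,\qquad\operatorname{tr}KB=q_1\cosh\rho\omega_1^2.$$

Hence $(C_1,C_2,\omega_1,\omega_2)\mapsto(q_0,q_1,\operatorname{tr}KB,\delta)$ is a local diffeomorphism. Take two nearby points whose images differ only in the sign of $\delta\ne0$. They give the same output law.

Since $\tilde r=r$, equivalence would force $\kappa=\pm1$, i.e., $\tilde f=\pm f$. This is impossible, because $C_1\tilde C_1>0$ and $C_2\tilde C_2<0$. ■

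## VIII. Final Remarks and Conclusion

For a nonresonant Gaussian Wiener system, the input record is not needed to determine the nonlinearity. Theorem 3 applies to saturations, dead zones, quantizers, periodic functions, and indicators of Borel sets, all observed in noise of unknown law. Theorem 1 also applies to random sensors, such as a spike count with an unknown conditional distribution.

Some systems with infinite memory are not covered. They include those with two poles whose quotient is a root of unity, those with several simple real poles whose moduli have commensurable logarithms, and first-order systems with $\sigma_Z=0$. We do not know whether identifiability can fail for them. The example in Section VII uses a random channel and does not settle the finite memory case of (2.4). No rate of convergence or computational efficiency is claimed for the algorithm.

## Appendix A

The first lemma is Kibble's expansion [12].

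*Lemma A1:* For bounded $f$, the function $F$ is analytic near $0\in\mathbb C^6$, and

$$F(x)=\sum_{(n_{ij})}a_{d_1}a_{d_2}a_{d_3}a_{d_4}\prod_{i<j}\frac{x_{ij}^{n_{ij}}}{n_{ij}!},\qquad d_i=\sum_{j\ne i}n_{ij},$$

where $n_{ij}=n_{ji}\ge0$. Consequently, with $\partial_{ij}=\partial/\partial x_{ij}$,

$$\partial_{12}\partial_{34}F=\partial_{13}\partial_{24}F=\partial_{14}\partial_{23}F. \tag{A.1}$$

*Proof:* For small complex $x$, the normal density $p_x(v)$ is analytic in $x$ and has an integrable majorant. Its Fourier transform shows that $\partial_{ij}p_x=\partial^2p_x/\partial v_i\partial v_j$, as in [14]. Evaluating repeated derivatives at $x=0$ gives the series. Each expression in (A.1) is the same series with every $d_i$ replaced by $d_i+1$. ■

*Lemma A2:* Let $f,\tilde f$ be bounded and nonconstant. For each pair $e$, let $u_e,v_e$ be nonconstant functions, analytic near zero and vanishing there. If

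$$F\big((u_e(t_e))_e\big)=\tilde F\big((v_e(t_e))_e\big)$$

identically, then $v_e=c_eu_e$, with nonzero constants satisfying $c_{12}c_{34}=c_{13}c_{24}=c_{14}c_{23}$.

*Proof:* Denote the function (A.1) by $J$. It is not zero: if $a_d\ne0$ and $d\ge1$, it contains the monomial $(x_{12}x_{34})^{d-1}$. The same is true of $\tilde J$. The maps $u=(u_e)$ and $v=(v_e)$ are open, so neither $J(u)$ nor $\tilde J(v)$ vanishes identically.

Put $h_e=v_e'/u_e'$. Differentiating the identity with respect to two disjoint pairs gives

$$h_{12}(t_{12})h_{34}(t_{34})=h_{13}(t_{13})h_{24}(t_{24})=h_{14}(t_{14})h_{23}(t_{23})=\frac{J(u)}{\tilde J(v)}.$$

The three products are nonzero and depend on disjoint sets of variables. Thus every $h_e$ is constant. ■

For the next two lemmas, let $f,\tilde f$ be bounded with $\tilde a_d=\kappa^da_d$, where $0<|\kappa|\le1$ and $s=1-\kappa^2>0$. Define

$$h(z)=(2\pi s)^{-1/2}\int f(v)e^{-(v-z)^2/2s}dv.$$

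This function is entire, $h'$ is bounded on the real line, and

$$|h(x+iy)|\le\|f\|_\infty e^{y^2/2s},\qquad\tilde f(v)=h(\kappa v). \tag{A.2}$$

For $|\kappa|<1$, the equality is Mehler's formula. For $\kappa=\pm i$, it follows by letting $\kappa$ tend to $\pm i$ along the imaginary axis: the Hermite series converges in $L_2$ and the integral converges pointwise.

*Lemma A3:* If $\kappa$ is purely imaginary, then $f$ and $\tilde f$ are constant.

*Proof:* We use the standard argument for Hardy's theorem [10]. By (A.2), $h$ is bounded on both axes by $C=\max(\|f\|_\infty,\|\tilde f\|_\infty)$. For $\delta>0$, the function $h(z)e^{i\delta z^2}$ is bounded by $C$ on the imaginary axis and in the sector $0\le y\le4s\delta x$. The rest of the first quadrant is a sector of opening less than $\pi/2$. Since the function has order at most two, the Phragmén–Lindelöf theorem gives the same bound there.

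Let $\delta\to0$ and treat the other quadrants in the same way. Then $h$ is bounded, hence constant. So is $\tilde f$, and therefore $f$. ■

*Lemma A4:* Let two channels satisfy (2.5) with real $\kappa$, $0<|\kappa|<1$. If $\tilde Q$ has the form (2.4), then $\tilde m$ is affine. If $Q$ also has that form, then $m$ is affine too.

*Proof:* Apply (2.5) to $\varphi(y)=e^{i\omega y}$, with $\omega$ so small that the characteristic functions of the output noises do not vanish. Then $\tilde f(v)=e^{i\omega\tilde m(v)}Ee^{i\omega\tilde\xi_0}$ has constant positive modulus. By (A.2), the entire function $h(z)\overline{h(\bar z)}$ is a positive constant, so $h$ has no zeros.

Hadamard's theorem gives $h(z)=Ce^{i\beta z^2+i\gamma z}$, where $\beta,\gamma$ are real because $|h|$ is constant on the real line. Since $h'$ is bounded there, $\beta=0$. Thus $\tilde f$ is a multiple of an exponential $e^{i\gamma'v}$ with real $\gamma'$. Gaussian convolution is injective on bounded functions, so the same is true of $f$.

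It remains to show that a real function $\mu$ is affine if $e^{i\omega_n\mu(v)}=C_ne^{i\gamma_nv}$ for a sequence of nonzero $\omega_n\to0$. We have $e^{-\gamma_n^2/2}=|Ee^{i\omega_n\mu(V_0)}|\to1$, so $\gamma_n\to0$. For $u,v$ outside a fixed null set,

$$\omega_n[\mu(u)-\mu(v)]-\gamma_n(u-v)$$

is a multiple of $2\pi$ and tends to zero. It vanishes for large $n$. All difference quotients of $\mu$ therefore equal $\lim\gamma_n/\omega_n$. ■

## Appendix B

We use two classical devices: splitting a recurrence sequence into residue classes [3], and the Jacobian criterion for independence.

The multiplicative group generated by the poles of both systems is the product of a finite group and a free abelian group $\Lambda$. Let $N$ be an even multiple of the order of the finite group. Each pole is $\lambda=\zeta_\lambda\lambda_0$, with $\zeta_\lambda^N=1$ and $\lambda_0\in\Lambda$. For $k\equiv\nu\pmod N$,

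$$r(k)=\sum_\lambda\zeta_\lambda^\nu P_\lambda(k)\lambda_0^k, \tag{B.1}$$

and similarly for $\tilde r$.

Let $\Lambda_+$ consist of $1$ and all products of the numbers $\lambda_0$. Let $\mathcal R_s$ be the set of formal series

$$\sum_{\mu\in\Lambda_+^s}P_\mu(k_1,\dots,k_s)\,\mu_1^{k_1}\cdots\mu_s^{k_s}$$

with polynomial coefficients. We call $\mu$ the *base* of a term. Since all $|\lambda_0|<1$, only finitely many bases have $|\mu_1\cdots\mu_s|$ above a given positive number. Thus $\mathcal R_s$ is a ring, and series having no term with the base $(1,\dots,1)$ can be substituted into power series.

Order $\Lambda$ by modulus, breaking ties lexicographically in a fixed basis. Order $\Lambda^s$ by the product $\mu_1\cdots\mu_s$, again breaking ties lexicographically. Both orders respect multiplication. Every nonzero series has a leading term, namely the one with the largest base.

*Lemma B1:* The ring $\mathcal R_s$ has no zero divisors. Fix residues of $k_1,\dots,k_s$ modulo $N$. Let each of $\rho_1,\dots,\rho_n$ be $r$ or $\tilde r$ evaluated at a nonempty sum of the $k_g$, regarded through (B.1) as an element of $\mathcal R_s$. Let $G$ be analytic near $0\in\mathbb C^n$. Then $G(\rho(k))=0$ for all sufficiently large $k_g$ with these residues if and only if $G(\rho)=0$ in $\mathcal R_s$.

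*Proof:* Leading terms multiply, which gives the first assertion.

Expand each $\rho_i$ into monomials $C\prod_gk_g^{j_g}\mu_g^{k_g}$. The sum of their moduli tends to zero as $\min_gk_g\to\infty$. Hence the expansion of $G(\rho)$ into monomials converges absolutely to $G(\rho(k))$ when all $k_g\ge K$, for some $K\geq1$. This proves sufficiency.

For necessity, note that every monomial satisfies $j_g\le C_0\log(1/|\mu_g|)$, with $C_0$ fixed. Fix all variables but one, and write the series as $\sum c_{\mu j}k^j\mu^k$. We have $k^j|\mu|^k\le|\mu|^{k-C_0\log k}$. By absolute convergence at $k=K$, the terms with $|\mu|\le\eta<1$ sum to $O(k^{C_1}\eta^k)$, where $C_1$ depends on $\eta$.

If the series vanishes along the progression, the finite sum over $|\mu|>\eta$ obeys the same bound. Its generating function along the progression is then analytic for $|z|<\eta^{-N}$. On the other hand, this function is rational, and has a pole at $\mu^{-N}$ whenever $|\mu|>\eta$ and some $c_{\mu j}\ne0$. These points are distinct, since $\Lambda$ is free, and they lie in that disk. Hence all such coefficients vanish.

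Let $\eta\to0$. Each $c_{\mu j}$ is an absolutely convergent series of the same kind in the remaining variables, and induction on $s$ ends the proof. ■

*Lemma B2:* Let the first system be nonresonant, and fix residues of $k_1,k_2,k_3$ modulo $N$. If $G$ is analytic near $0\in\mathbb C^6$ and $G(\mathbf r(k))=0$ for all sufficiently large gaps with these residues, then $G=0$.

*Proof:* Put $k_{ij}=k_i+\dots+k_{j-1}$ and $\rho_{ij}=r(k_{ij})\in\mathcal R_3$. By Lemma B1, $G(\rho)=0$. We show that this implies $(\partial_{ij}G)(\rho)=0$ for all six pairs. By iteration, every derivative of $G$ then vanishes at $\rho$. Taking the terms with the base $(1,1,1)$, we find that every derivative vanishes at the origin, which proves the lemma.

By the first nonresonance condition, the numbers $\lambda_0$ in (B.1) are distinct. Let $\alpha$ be the pole with the largest $\alpha_0$. For $g=1,2,3$, we define two derivations of $\mathcal R_3$.

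- $D_g$ multiplies the term with the base $\mu$ by $\log|\mu_g|$.
- If there are two independent poles, choose a homomorphism $\ell:\Lambda\to\mathbb Z$ which vanishes at $\alpha_0$ but not at every $\lambda_0$ in (B.1). Then $D_g'$ multiplies the term with the base $\mu$ by $\ell(\mu_g)$. Otherwise there is a multiple pole, and $D_g'$ replaces each $P_\mu$ by $\partial P_\mu/\partial k_g$.

Both derivations annihilate $\rho_{ij}$ unless $i\le g<j$. For $i\le g<j$, the elements $u_{ij}=D_g\rho_{ij}$ and $u_{ij}'=D_g'\rho_{ij}$ are nonzero and do not depend on $g$. In the field of fractions of $\mathcal R_3$, put

$$z_{ij}=u_{ij}'/u_{ij},\qquad s_{ij}=u_{ij}\,(\partial_{ij}G)(\rho).$$

Applying the six derivations to $G(\rho)=0$, we get

$$\sum_{i\le g<j}s_{ij}=0,\qquad\sum_{i\le g<j}s_{ij}z_{ij}=0,\qquad g=1,2,3. \tag{B.2}$$

Take the equations for $g=1$ and the differences of those for consecutive $g$. Elimination of $s_{14},s_{24},s_{34}$ leaves

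$$\begin{aligned}
s_{12}(z_{12}-z_{14})+s_{13}(z_{13}-z_{14})&=0,\\
-s_{12}(z_{12}-z_{24})+s_{23}(z_{23}-z_{24})&=0,\\
s_{13}(z_{13}-z_{34})+s_{23}(z_{23}-z_{34})&=0.
\end{aligned}$$

The determinant of this system is

$$\Delta=(z_{13}-z_{14})(z_{12}-z_{24})(z_{23}-z_{34})-(z_{12}-z_{14})(z_{23}-z_{24})(z_{13}-z_{34}).$$

We claim that $\Delta\ne0$. Among the poles whose terms survive in $u_{ij}'$, let $\beta$ have the largest $\beta_0$. Put $\gamma=\beta_0/\alpha_0$. Leading terms extend multiplicatively to fractions, and the leading base of $z_{ij}$ has the coordinate product $\gamma^{j-i}$.

Suppose that $\beta\ne\alpha$, so that $\gamma$ is smaller than $1$ in the order on $\Lambda$. The monomial $z_{12}z_{23}z_{34}$ occurs once in $\Delta$ and corresponds to $\gamma^3$. Every other monomial contains a factor with $j-i\ge2$, and so corresponds to $\gamma^L$ with $L\ge4$. The leading term cannot cancel.

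Suppose that $\beta=\alpha$. Then $D_g'$ is of the second kind and $q=\deg P_\alpha\ge1$. The leading term of $z_{ij}$ is

$$\frac{P_\alpha'(k_{ij})}{P_\alpha(k_{ij})\log|\alpha|},$$

with the base $(1,1,1)$. Substituting these terms into $\Delta$ gives a rational function of $k_1,k_2,k_3$. For $k_1=k_2=k_3=k\to\infty$, it is asymptotic to $\frac16\,[q/(k\log|\alpha|)]^3$. It is therefore nonzero, and it is the leading term of $\Delta$.

In both cases $s_{12}=s_{13}=s_{23}=0$, and (B.2) gives $s_{14}=s_{24}=s_{34}=0$. Since $u_{ij}\ne0$, all $(\partial_{ij}G)(\rho)$ vanish. ■
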